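# Global Stabilization of Linear Systems with One Saturating Neuron per Actuator based on Linear Periodic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bioinspired robot controllers bound their commands by passing a linear error signal through one saturating neuron. A saturated constant gain, however, cannot globally stabilize even a triple integrator. This paper shows that periodic gains remove this limitation for linear plants with known models. First, every linear system that can be globally stabilized with bounded inputs is globally stabilized by a memoryless law $u=\mathrm{sat}(K(t)x)$ of any prescribed period. Then, for stations that share a clock and measure only their own outputs, linear periodic filters achieve global stabilization whenever any well-posed deterministic bounded laws do, and an exact algebraic test is given. Both designs tolerate small disturbances and work with one shunting neuron per actuator under sufficiently strong self-feedback. Furthermore, for a single station with exact saturation and no disturbance, a linear periodic filter settles in the unit ball within a constant multiple of one plus the minimum time, uniformly over all initial states. Finally, the results are applied to formations of linear agents with an unforced leader.

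**Index Terms.** Actuator saturation, Bioinspired neural dynamics, Distributed control, Formation control, Periodic feedback.

## I. Introduction

Every robot has limited actuators, and its initial error may be large. A simple response is to feed a linear function of the error to one bounded element. Xu et al. [1] use a shunting neuron [2] in this way to limit the velocity commands of a robot formation and to avoid speed jumps. Their neuron acts on an error that is one integration away from the command. This raises the question of how much the same structure can control when more dynamics lie in between.

A linear plant can be globally stabilized with bounded inputs exactly when it is stabilizable and has no eigenvalue with positive real part [3]. Saturated constant gains work in special cases, such as systems containing a double integrator [4] and the complex double integrator [5]. However, Fuller [6] and Sussmann and Yang [7] proved that they fail for every chain of three or more integrators. Low-gain linear feedback covers all such plants, but only on a prescribed bounded set [8]. The general global designs are nonlinear. They combine a number of saturations that grows with the plant order [9]–[11], or schedule a gain on the state [12]–[14].

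The gap is wider in networks. In [15], linear protocols give global leader following for neutrally stable agents and double integrators. General agents have been treated semi-globally [16], or with nonlinear laws and relayed information [17]. Decentralized linear control under saturation was studied in [18], [19], and the sufficient condition of [19] requires the critical eigenvalues to be simple.

This paper shows that the actuator's own saturation is the only nonlinearity needed for global stabilization. The main contributions, which to our knowledge are new, are as follows.

1. A memoryless periodic gain globally stabilizes every linear plant that bounded inputs can globally stabilize. One gain serves all odd saturation shapes and actuator gains within prescribed bounds (Theorem 1).

2. With a known model and a common clock, decentralized linear periodic filters stabilize globally whenever any well-posed deterministic bounded laws do (Theorem 2). Both results extend to shunting neurons with strong self-feedback (Theorem 3).

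3. For one station with exact saturation and no disturbance, a linear periodic filter attains the optimal order of settling time on the whole state space (Theorem 4).

Several tools are borrowed. Shaping inputs between samples comes from generalized holds [20], and was used for consensus in [21]. Signaling through the plant goes back to [22]. Time-varying decentralized control and quotient fixed modes, without saturation, appear in [23], [24]. Lemma 1 follows the small-gain reasoning of [10], [25]. Reusing one neuron over time appears in machine learning [26], and the scheduled law imitated in Section III-D is of the type in [12]–[14].

Section II states the problem. Section III gives the designs and proofs. Section IV treats formations, and Section V concludes.

## II. Preliminaries and Problem Statement

### A. Saturation and Neural Dynamics

Let $\sigma(a)=\max(-1,\min(1,a))$. Scalar functions act on vectors componentwise. For $\mu\ge1$, let $\mathcal S_\mu$ be the set of odd $\mu$-Lipschitz functions $\varphi$ with
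$$\mu^{-1}\sigma(a)\le\varphi(a)\le\mu\sigma(a)\qquad(a\ge0).$$
The shunting neuron of [1], with its bounds normalized to one, is
$$\dot V=-(A+|U|)V+U,\qquad A>0,\quad |V(0)|\le1. \tag{1}$$
Its output is continuous and remains in $[-1,1]$.

The letters $c$ and $L$ denote small and large positive constants that may change between lines. For a sequence $s$, we write $s^+$ for its next value and $\bar s$ for its upper limit.

**Lemma 1.** Given $c,\epsilon_0\in(0,1]$, $L$ and $p$, there are $\epsilon_1,\dots,\epsilon_p\in(0,\epsilon_0]$ and $\delta,\Lambda>0$ with the following property. If nonnegative sequences satisfy
$$s_b^+\le s_b-c\epsilon_b\sigma(s_b)+L\sum_{l<b}s_l+L\sum_{l>b}\epsilon_l^2\sigma(s_l)+w,\qquad b=1,\dots,p, \tag{2}$$
and $\bar w\le\delta$, then $\sum_b\bar s_b\le\Lambda\bar w$. Moreover, the nonnegative matrix $M$ that represents the right side of (2) when $w=0$ and all $s_b\le1$ has spectral radius less than one.

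*Proof.* For $0<\gamma\le1$,
$$s^+\le s-\gamma\sigma(s)+f,\quad \bar f<\gamma\quad\Longrightarrow\quad\bar s\le\bar f/\gamma. \tag{3}$$
Indeed, take $\theta\in(\bar f/\gamma,1)$. Eventually $s$ decreases by a fixed amount whenever it exceeds $\theta$. It then cannot cross $\theta$ from below, because $s-\gamma\sigma(s)$ is nondecreasing. This proves (3), and the first claim for $p=1$.

Suppose that the claim holds for $p-1$ with constants $\delta',\Lambda'$. The first $p-1$ inequalities have the input $w+L\epsilon_p^2\sigma(s_p)$. If $\delta+L\epsilon_p^2\le\delta'$, then $f=L\sum_{l<p}s_l+w$ satisfies
$$\bar f\le(L\Lambda'+1)\bar w+L^2\Lambda'\epsilon_p^2\min(1,\bar s_p).$$
Choose $\epsilon_p$ and then $\delta$ so small that also $L^2\Lambda'\epsilon_p\le c/2$ and $(L\Lambda'+1)\delta<c\epsilon_p/2$. By (3), $\bar s_p$ is finite and $\bar s_p\le2(L\Lambda'+1)\bar w/(c\epsilon_p)$. The induction hypothesis bounds the other sequences.

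If $M$ had spectral radius at least one, a small nonnegative Perron vector would be a nonzero constant solution of (2) with $w=0$. This contradicts the first claim. ∎

### B. Problem Formulation

Consider a plant with $N$ stations,
$$\dot x=Fx+Gu+d,\qquad y_i=C_ix,\quad i=1,\dots,N, \tag{4}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $d$ is a measurable, locally bounded disturbance. Each actuator, that is, each column $G_j$, belongs to one station. For a set $S$ of stations, $\mathcal R_S$ is the subspace reachable by its actuators and $\mathcal N_S$ is the subspace unobservable from its outputs. In particular, $\mathcal R_\emptyset=0$ and $\mathcal N_\emptyset=\mathbb R^n$.

**Assumption 1.** The pair $(F,G)$ is stabilizable, and no eigenvalue of $F$ has positive real part.

This assumption is necessary for global stabilization by any bounded control [3].

A *linear periodic filter* has finitely many registers. At finitely many fixed instants of each period, they are replaced by fixed linear combinations of themselves and the current output of the station. Its command $r(t)$ is linear in the registers, with bounded, piecewise continuous, periodic coefficients. The filter does not measure $u$. All stations share a clock.

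A controller *stabilizes globally* if, for $d=0$, the closed-loop origin is globally asymptotically and locally exponentially stable. It *stabilizes robustly* if, in addition, there are $\delta,\Lambda>0$ such that, from every initial state,
$$\limsup_{t\to\infty}|d|\le\delta\quad\Longrightarrow\quad\limsup_{t\to\infty}|x|\le\Lambda\limsup_{t\to\infty}|d|.$$

All designs work for any prescribed period. We rescale time so that the period is one and call each period a *frame*. Within a frame, let $t\in[0,1]$ and $\xi(t)=e^{-Ft}x(t)$. If $x$ and $x^+$ are the states at its two ends, then
$$\xi(0)=x,\qquad\dot\xi=e^{-Ft}(Gu+d),\qquad x^+=e^F\xi(1).$$

**Lemma 2.** Let $I\subset[0,1]$ be an open interval.

(a) Every sufficiently small $v$ in the reachable subspace of $(F,G_j)$ equals $\int_Ie^{-Ft}G_j\pi(t)\,dt$ for a piecewise constant $\pi$ with values in $\{0,\pm1\}$ and $\int|\pi|\le L|v|$.

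(b) Every functional $\ell$ that vanishes on $\mathcal N_{\{i\}}$ is a linear combination of rows of finitely many matrices $C_ie^{Ft_l}$, $t_l\in I$.

*Proof.* By analyticity, the vectors $e^{-Ft}G_j$, $t\in I$, span the reachable subspace. Choose a basis at times $t_l$. The map
$$h\mapsto\sum_l\int_{t_l}^{t_l+h_l}e^{-Ft}G_j\,dt$$
is a local diffeomorphism at zero onto that subspace. For small $h$ the intervals are disjoint, and a negative $h_l$ represents a pulse of sign $-1$. This proves (a). Part (b) follows from $\bigcap_{t\in I}\ker C_ie^{Ft}=\mathcal N_{\{i\}}$. ∎

When $d=0$ and $u=\sigma(r)$, Lemma 2 gives a filter two operations.

- *Push.* If a register holds $a$, the command $\pi(t)a$ adds exactly $v\sigma(a)$ to $\xi$.
- *Read.* While all commands are zero, station $i$ obtains $\ell\xi$ from its samples.

We also use block coordinates. Refine a chain of $F$-invariant subspaces to a maximal chain $\mathbb R^n=Y_0\supset\dots\supset Y_p=0$. Each quotient $Y_{b-1}/Y_b$ has dimension one or two. It has a basis in which $e^F$ is $\theta_b$ times an orthogonal matrix, with $0<\theta_b\le1$ under Assumption 1. Call the block *critical* if $\theta_b=1$. Any lifts of these bases give coordinates $x=(x_1,\dots,x_p)$ in which
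$$|x_b^+|\le\theta_b|\xi_b(1)|+L\sum_{l<b}|\xi_l(1)|. \tag{5}$$

## III. Control Protocol Design

This section first designs the memoryless gain and the distributed filters, and implements both with shunting neurons. It then designs and analyzes a filter with the optimal order of settling time.

### A. Memoryless Gain Design

Let $Z_j$ be the subspace reachable by $G_j,\dots,G_m$, and refine $\mathbb R^n\supseteq Z_1\supseteq\dots\supseteq Z_{m+1}=0$. By stabilizability, each critical block $b$ lies between $Z_j$ and $Z_{j+1}$ for some $j=j(b)$. Its basis can therefore be lifted to the reachable subspace of the single column $G_j$.

Give each basis vector $v$ of each critical block $b$ its own time slot, and leave a final slot unused. Let $\ell$ be the coordinate dual to $v$. Take the pattern $\pi$ of Lemma 2(a) for $-\epsilon_bv$, with $\epsilon_b$ to be chosen. In this slot, set row $j(b)$ of the gain to
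$$K_{j(b)}(t)=\pi(t)\,\ell e^{-Ft} \tag{6}$$
and all other rows to zero. Extend $K$ periodically.

**Remark 1.** A constant gain mixes all coordinates before saturation, so the largest hides the others. In (6), each coordinate reaches the saturation alone. The direction of its correction is set by the timing of the pulses, which saturation does not distort.

**Theorem 1.** Let Assumption 1 hold, and let $\mu\ge1$. There is a bounded, piecewise smooth, periodic matrix $K(t)$ such that
$$u_j=\varphi_j(K_j(t)x),\qquad j=1,\dots,m,$$
robustly stabilizes (4) for all $\varphi_1,\dots,\varphi_m\in\mathcal S_\mu$.

*Proof.* First let $d=0$. The constants below are independent of the $\varphi_j$ and of the $\epsilon_b\le\epsilon_0$, where $\epsilon_0$ is small.

In the slot of $v$, oddness gives $\dot\xi=e^{-Ft}G_j\pi(t)\varphi_j(\ell\xi)$. Let $a$ be the value of $\ell\xi$ at the start of the slot. Gronwall's inequality and boundedness give $|\varphi_j(\ell\xi)|\le L\sigma(|a|)$, so $\xi$ moves by at most $L\epsilon_b\sigma(|a|)$ during the slot. Since $\varphi_j$ is Lipschitz, the total displacement is
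$$-\epsilon_bv\,\varphi_j(a)+O\big(\epsilon_b^2\sigma(|a|)\big).$$

The leading term changes only the coordinate $\ell$. Put $\mathcal E=\sum_l\epsilon_l^2\sigma(|x_l|)$. By induction over the slots, each slot starts with $a=\ell x+O(\mathcal E)$ and has a remainder $O(\mathcal E)$. Hence
$$\xi_b(1)=x_b-\epsilon_b\varphi_{j(b)}(x_b)+O(\mathcal E)$$
for critical blocks, and $\xi_b(1)=x_b+O(\mathcal E)$ for the others.

For $\varphi\in\mathcal S_\mu$, we have $x_b^T\varphi(x_b)\ge c|x_b|\sigma(|x_b|)$ and $|\varphi(x_b)|^2\le L|x_b|\sigma(|x_b|)$. Expanding the square gives
$$|x_b-\epsilon_b\varphi(x_b)|\le|x_b|-c\epsilon_b\sigma(|x_b|). \tag{7}$$
The noncritical blocks decrease by such an amount because $\theta_b<1$.

Substitute these estimates into (5). The term $l=b$ of $\mathcal E$ is absorbed by reducing $c$, and the terms $l<b$ are at most $\sum_{l<b}|x_l|$. Thus $s_b=|x_b|$ satisfies (2) with $w=0$. Fix the $\epsilon_b$ by Lemma 1.

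The closed-loop vector field is globally Lipschitz. With a disturbance, (2) therefore holds with
$$w=L'\int_0^1|d|\,dt \tag{8}$$
for a constant $L'$. Within the frame, $|x(t)|\le L'(|x|+\int_0^1|d|)$. The first claim of Lemma 1 gives global convergence and the disturbance bound. The second gives local exponential stability. ∎

In particular, every chain of integrators is globally stabilized by $u=\sigma(K(t)x)$.

### B. Distributed Filter Design

Now each station sees only its own output. A family of deterministic causal laws, one per station, is *admissible* if its inputs lie in $[-1,1]$ and it is well posed. Well posed means that the loop closed by any subset of the stations, with the other inputs zero, has a unique solution. These laws may be nonlinear, time-varying and infinite-dimensional.

**Theorem 2.** The following statements are equivalent.

(i) For $d=0$, some admissible family gives $x(t)\to0$ from every initial state.

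(ii) No eigenvalue of $F$ has positive real part, and $F$ is Hurwitz on $\mathcal N_S/\mathcal R_{S^c}$ for every set $S$ of stations with $\mathcal R_{S^c}\subseteq\mathcal N_S$.

(iii) There are linear periodic filters, one per station, for which $u=\sigma(r)$ robustly stabilizes (4).

*Proof.* Clearly (iii) implies (i).

Assume (i). A sufficiently large mode with positive real part diverges under bounded inputs, so there is no such mode. Let $\mathcal R_{S^c}\subseteq\mathcal N_S$, and compare the solutions from $0$ and from $v\in\mathcal N_S$. Neither $v$ nor the inputs of $S^c$ affect the outputs of $S$. By well-posedness, $S$ applies the same inputs in both cases. Modulo $\mathcal R_{S^c}$, the two solutions differ by $e^{Ft}v$, which must tend to zero. This proves (ii).

Assume (ii). Draw an edge $i\to i'$ when $\mathcal R_{\{i\}}\not\subseteq\mathcal N_{\{i'\}}$. For such an edge, some actuator of $i$ can push a vector $v\notin\mathcal N_{\{i'\}}$. If $i$ holds a number $a$, it pushes $v\sigma(a)$, and $i'$ reads before and after. Then $i$ pushes $-v\sigma(a)$. Station $i'$ has learned $\sigma(a)$, and $\xi$ is restored. Since $\sigma\circ\sigma=\sigma$, this number can be passed along any path.

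Call the strongly connected components *groups*. Order them so that no edge leads to an earlier group, and let $S_\alpha$ be the union of the first $\alpha$ groups. Put $\mathcal N^\alpha=\mathcal N_{S_\alpha}$ and $\mathcal R^\alpha=\mathcal R_{S_\alpha^c}$. Then $\mathcal R^\alpha\subseteq\mathcal N^\alpha$, and
$$\mathbb R^n\supseteq\mathcal R^0\supseteq\mathcal R^0\cap\mathcal N^1\supseteq\mathcal R^1\supseteq\mathcal R^1\cap\mathcal N^2\supseteq\dots\supseteq0.$$
By (ii), $F$ is Hurwitz on $\mathbb R^n/\mathcal R^0$ and on each $(\mathcal R^{\alpha-1}\cap\mathcal N^\alpha)/\mathcal R^\alpha$. Pass from $\mathcal R^{\alpha-1}$ to $\mathcal R^{\alpha-1}\cap\mathcal N^\alpha$ by intersecting with the spaces $\mathcal N_{\{i\}}$ of group $\alpha$, one at a time. Then refine to a maximal chain.

For each critical block $b$, there are now a group $\alpha$ and a station $i$ in it with
$$\mathcal R^\alpha\subseteq Y_b\subset Y_{b-1}\subseteq\mathcal R^{\alpha-1},\qquad Y_{b-1}\cap\mathcal N_{\{i\}}\subseteq Y_b.$$
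By the first relation, each basis vector of the block has a lift $v$ in the reachable subspace of group $\alpha$. By the second, there is a functional $\ell$ that vanishes on $\mathcal N_{\{i\}}$ and agrees on $Y_{b-1}$ with the coordinate dual to $v$. Thus $\ell x$ differs from that coordinate by a linear function of $x_1,\dots,x_{b-1}$.

At the start of a frame, clear the registers and let the stations read all these numbers $\ell x$. Pass each $\sigma(\ell x)$ to every station of its group. Split $-\epsilon_bv$ among the actuators of the group, and let each push its share times $\sigma(\ell x)$. Every operation has its own slot, and a final slot is unused. The result is
$$\xi(1)=x-\sum_v\epsilon_b\,v\,\sigma(\ell x),$$
where $b$ and $\ell$ are those associated with $v$. By (5), (7) and the Lipschitz property of $\sigma$, the numbers $|x_b|$ satisfy (2). Fix the $\epsilon_b$ by Lemma 1.

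A frame consists of finitely many linear operations and saturations, so a disturbance changes its result by at most (8). Lemma 1 gives (iii) as before. ∎

**Remark 2.** The second half of (ii) is the absence of unstable quotient fixed modes, which is needed even without saturation [24]. Theorem 2 shows that linearity of the controllers imposes no condition beyond those forced by decentralization and bounded inputs.

### C. Bioinspired Implementation

Replace each saturation by the neuron (1), with input
$$U_j=\kappa(r_j-V_j), \tag{9}$$
where $r=K(t)x$ or $r$ is the filter command. This input is still linear in the closed-loop state. The actuator signal $V$ is continuous and may start from zero.

**Theorem 3.** Under (1) and (9), for all sufficiently large $\kappa$:

(a) The gain of Theorem 1 robustly stabilizes (4) with $u_j=a_jV_j$, for all constant $a_j\in[\mu^{-1},\mu]$.

(b) Under condition (ii) of Theorem 2, the filters constructed there robustly stabilize (4) with $u=V$.

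*Proof.* Consider one neuron on an interval of length at most one on which $r$ is absolutely continuous. Suppose that $|V|$, $|\sigma(r)|$ and $|\dot r|$ are at most $\Omega$ there. Put $E=\sigma(r)-V$. When $E\ne0$, the number $r-V$ has the sign of $E$ and modulus at least $|E|$. Also $1-V\operatorname{sgn}E\ge1-|\sigma(r)|+|E|$. Hence, almost everywhere,
$$\frac{d}{dt}|E|\le|\dot r|+A|\sigma(r)|-\kappa|E|\big(1-|\sigma(r)|+|E|\big).$$
Integration gives
$$\kappa\int|E|\big(1-|\sigma(r)|+|E|\big)\le(3+A)\Omega.$$
If $\Omega\le1/2$, the bracket is at least $1/2$. Otherwise, apply the Cauchy–Schwarz inequality to the resulting bound on $\int E^2$. For $\kappa\ge1$, both cases give
$$\int|V-\sigma(r)|\le2(3+A)\,\Omega/\sqrt\kappa. \tag{10}$$

Now take a frame with $d_0=\sup|d|\le1$, and let $s=|V(0)|+\sum_b|x_b|$. Both designs divide the frame into a fixed number of pieces. On each piece, $r_j$ is constant or equals $\pm\ell\xi$. Thus $|\dot r_j|\le L(|V|+d_0)$, however large $x$ is. Furthermore,
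$$|V_j(t)|\le\max\Big(|V_j(0)|,\sup_{[0,t]}|\sigma(r_j)|\Big),\qquad|r(t)|\le L\sup_{[0,t]}|x|.$$
By Gronwall's inequality and boundedness, we may take $\Omega=L(\sigma(s)+d_0)$, with $L$ independent of $\kappa$.

Treat the effect of $V-\sigma(r)$ as part of the disturbance, using $\varphi_j=a_j\sigma$ in case (a). By (8) and (10), inequality (2) holds with
$$w=Ld_0+L\kappa^{-1/2}\sigma(s).$$
In the unused final slot, $V$ decays at rate at least $\kappa$. Therefore $|V^+|\le w$ after enlarging $L$.

For large $\kappa$ and small $\bar d_0$, Lemma 1 gives $\bar s\le(\Lambda+1)L(\bar d_0+\kappa^{-1/2}\min(1,\bar s))$. This yields convergence and the disturbance bound. Near the origin, the comparison matrix is an $O(\kappa^{-1/2})$ perturbation of $\operatorname{diag}(M,0)$, which gives local exponential stability. ∎

**Remark 3.** The unknown input gains $a_j$ play the role of the inertial parameters estimated in [1]. In case (a), only bounds on them are needed.

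### D. Fast Filter Design

The preceding designs may be slow. Let $T^*(x_0)$ be the least time in which any input with values in $[-1,1]^m$ takes $x_0$ to the unit ball.

**Theorem 4.** Let Assumption 1 hold, with one station, $(C_1,F)$ detectable, $d=0$ and $u=\sigma(r)$. There are a globally stabilizing linear periodic filter and a constant $L$ such that
$$|x(t)|\le1\qquad\text{for all }t\ge L\big(1+T^*(x_0)\big),$$
for every initial state $x_0$ and every initial content of the registers.

The filter will use the actuator to perform nonlinear computations. We construct it here and complete the proof in Section III-E. If $F$ is Hurwitz, take $r=0$ and use only Step 3 there.

*1) Computing through the actuator.* Call the coordinates of $x$ modulo the stable subspace its *critical coordinates*. By detectability they can be read. By stabilizability they can be pushed by small amounts in every direction. For $\alpha>0$, define
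$$\psi_\alpha(a)=\begin{cases}a,&|a|\le1,\\ \operatorname{sgn}(a)|a|^{-\alpha},&|a|\ge1.\end{cases}$$
A *circuit* is a finite sequence of steps. Each step applies $\sigma$ or some $\psi_\alpha$ to a linear combination of the inputs and earlier results. Its outputs are linear combinations of the results.

A linear periodic filter can evaluate any circuit within one frame. Choose a critical coordinate $\ell$, a column $G_j$, and a short interval on which $\ell e^{-Ft}G_j\ne0$. By analyticity, every slot contains such an interval. Let $\theta(t)$ be the primitive of this function, normalized to run from $0$ to $1$. The command $r_j=a$ changes $\ell\xi$ by a known nonzero multiple of $\sigma(a)$. The command $r_j=\theta(t)^{1/\alpha}a$ changes it by a known nonzero multiple of
$$\int_0^1\sigma(\theta^{1/\alpha}a)\,d\theta=\sigma(a)-\frac{\psi_\alpha(a)}{1+\alpha}.$$
Reading before and after therefore gives both functions. On a short enough interval, the displacement of the critical coordinates is as small as desired, uniformly in $a$. The filter reads this displacement and cancels it by unsaturated pushes.

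*2) The target law.* Decompose $e^F$ on the critical coordinates into blocks $\lambda(I+J)$. Here $|\lambda|=1$, $J$ is the lower shift, and the block state $z$ lies in $\mathbb R^\nu$ or $\mathbb C^\nu$. The blocks are treated separately. Scale their coordinates by a large constant. Pushes at the end of the frame then realize
$$z^+=\lambda(z+Jz+e_1\upsilon) \tag{11}$$
for any computed scalar $\upsilon$ within a given bound.

Put $D_\rho=\operatorname{diag}(\rho,\dots,\rho^\nu)$ and
$$W=\int_0^\infty e^{-t}e^{-Jt}e_1e_1^Te^{-J^Tt}dt,\qquad P=W^{-1},\qquad\|z\|^2=z^*Pz.$$
Integration by parts gives $W+JW+WJ^T=e_1e_1^T$. A change of variable gives $D_\theta WD_\theta\succeq\theta W$ for $\theta\ge1$. Thus, with $J_c=J-e_1e_1^TP$,
$$PJ_c+J_c^TP\preceq-P,\qquad\|D_\theta^{-1}z\|\le\theta^{-1/2}\|z\|\quad(\theta\ge1). \tag{12}$$

For parameters $\rho_1\ge\rho_0\ge1$, define the scale and the normalized state by
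$$\rho(z)=\min\{\rho\ge\rho_0:\|D_\rho^{-1}z\|\le1\},\qquad q(z)=D_{\rho(z)}^{-1}z.$$
Both are continuous, and $\|q\|=1$ when $\rho>\rho_0$. Let $\beta$ be a continuous function of $\rho$ with $\rho^{-1/2}\le\beta\le1$. Take $\beta=1$ for $\rho\le\rho_1$ and $\beta=\rho^{-1/2}$ for $\rho\ge\rho_1+1$.

Let $\Pi$ be componentwise saturation in a real orthonormal basis for $\|\cdot\|$. It is nonexpansive and fixes the unit ball. For a register $g$, define
$$h(z,g)=(1-\beta)\Pi g+\beta q.$$

**Remark 4.** Like the neuron in [1], the map $h$ is a low-pass filter whose bandwidth depends on the error. A circuit will supply only the small quantity $\rho^{-1/2}q$. Accumulating it recovers $q$ in about $\sqrt\rho$ frames, whereas the maneuver lasts about $\rho$ frames.

**Lemma 3.** For every $\eta>0$, some circuit with inputs $(z,g)$ has an output $\hat g$ satisfying
$$\|\hat g-h(z,g)\|\le\eta\beta\|q\|\qquad\text{for all }z,g. \tag{13}$$

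*Proof.* First allow circuits to use the constant $1$. Their scalar outputs form a vector lattice $\mathcal L$ of bounded continuous functions, because $\max(a,0)=1+\sigma(a-1)$ for $|a|\le1$. We use the lattice Stone–Weierstrass theorem: on a compact space, a vector lattice of continuous functions that contains the constants and separates points is dense.

*Large states.* For $\ell z=\operatorname{Re}(\gamma z_j)$, with any scalar $\gamma$, the lattice $\mathcal L$ contains
$$t_\ell=1-\max\big(0,\sigma(\ell z)-\psi_{1/(2j)}(\ell z)\big)=\max(1,\ell z)^{-1/(2j)}.$$
Since $z=D_\rho q$, this equals $\rho^{-1/2}\max(\rho^{-j},\ell q)^{-1/(2j)}$.

Let $\mathcal V$ consist of the continuous functions $f$ on the sphere $\|q\|=1$ for which $\rho^{-1/2}f(q)$ agrees, for all large $\rho$, with a member of $\mathcal L$ depending only on $z$. This is a vector lattice. Taking the minimum of $t_\ell$ over $\pm\operatorname{Re}z_j$, $\pm\operatorname{Im}z_j$ and all $j$ shows that it contains a positive function $f_0$. Taking a further minimum with any $t_\ell$ shows that $\mathcal V/f_0$ contains
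$$\max(1,\ell q')^{-1/(2j)},\qquad q'=D_{f_0(q)^2}\,q.$$
As $\ell$ varies, these functions determine $q'$. They therefore determine $q$, since each dilation orbit meets the sphere once by (12). Hence $\mathcal V$ is dense.

It follows that $\rho^{-1/2}$ and $\rho^{-1/2}q$ can be approximated in $\mathcal L$, for large $\rho$, within any prescribed multiple of $\rho^{-1/2}$. Let $\hat\beta$ be the first approximation. For $|a|\le1$ and $0<\hat\beta\le1/n_0$,
$$\frac1{n_0}\sum_{l=-n_0}^{n_0-1}\min\big(\hat\beta,\max(0,a-l/n_0)\big)-\hat\beta=\hat\beta a+O(\hat\beta/n_0).$$
Apply this to the coordinates of $\Pi g$, with $n_0$ large. For any $\eta'>0$, we obtain $h_\infty(z,\Pi g)$ with components in $\mathcal L$ and $\|h_\infty-h\|\le\eta'\beta$ outside a compact set of states $z$.

*Bounded states.* Let $\chi(z)\in[0,1]$ be continuous, compactly supported and equal to one on that set. For large $L$, the function $\chi(h-h_\infty)$ is a continuous function of $(\sigma(z/L),\Pi g)$. Approximate each component in $\mathcal L$ within $\tau$, and apply $a\mapsto a-\tau\sigma(a/\tau)$. The result is accurate within $2\tau$ and vanishes wherever $\chi$ does. For small $\tau$, adding it to $h_\infty$ gives $h_1$ with $\|h_1-h\|\le2\eta'\beta$ everywhere. Since $h$ is odd and $\beta$ is even, we may replace $h_1$ by its odd part.

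*Removing the constant.* Let $\zeta_i$ be the real coordinates of $z$. The circuit $h_0=\Pi(D_{\rho_0}^{-1}z)$ uses no constant and equals $h$ on some cube $|\zeta|_\infty\le2\delta$. Let $f$ be a component of $h_1-h_0$ in the orthonormal basis. Form $f_i$ by replacing the constant $1$ in its circuit by $\sigma(\zeta_i/\delta)$. All steps are odd, and so is $f$. Hence $f_i=f$ whenever $|\zeta_i|\ge\delta$.

After scaling, assume $|f_i|\le1/2$. Define
$$\Gamma(a,\gamma)=a-\tfrac12\big[\sigma(2\gamma+a)-\sigma(2\gamma-a)\big],\qquad\gamma_i=2\sigma\Big(\frac{\zeta_i}{2\delta}\Big)-\sigma\Big(\frac{\zeta_i}{\delta}\Big).$$
For $|a|\le1$, the value $\Gamma(a,\gamma_i)$ lies between $0$ and $a$. It is $0$ when $|\zeta_i|\le\delta$ and $a$ when $|\zeta_i|\ge2\delta$. Set $p_0=0$ and $p_i=p_{i-1}+\Gamma(f_i-p_{i-1},\gamma_i)$. The last $p_i$ lies between $0$ and $f$, vanishes on the $\delta$-cube, and equals $f$ outside the $2\delta$-cube.

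Add these outputs to $h_0$. The resulting circuit uses no constant, is exact on the $\delta$-cube, and has error at most $2\eta'\beta$ elsewhere. Outside that cube, $\|q\|$ is bounded below independently of $\eta'$. A small $\eta'$ therefore gives (13). ∎

In each frame, the filter reads $z$, evaluates $\hat g$, and sets
$$\upsilon=-e_1^TP\hat g,\qquad g^+=\lambda\hat g. \tag{14}$$
Only $g$ is carried to the next frame.

### E. Stability Analysis

We prove Theorem 4 in three steps. The parameters are chosen in the order $\rho_0$, $\eta$, $\rho_1$.

*1) Step 1: The register tracks the normalized state.* Put $E=\hat g-q$. For $\eta\le1$, both $\hat g$ and $E$ are bounded by constants that depend only on $\nu$. From (11) and (14),
$$D_\rho^{-1}z^+=\lambda\Big(q+\frac1\rho\big(J_cq-e_1e_1^TPE\big)\Big). \tag{15}$$
The right side is within $L/\rho$ of $\lambda q$. By (12), $\rho^+\le\rho(1+L/\rho)^2$. If $\rho^+<\rho$, then $\|q\|=1$, and (12) gives $1-L/\rho\le(\rho^+/\rho)^{1/2}$. For large $\rho_0$, it follows that
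$$|\rho^+-\rho|\le L,\qquad\|q^+-\lambda q\|\le L/\rho^+. \tag{16}$$

Take $\rho_1\ge(L/\eta)^2$. Then either $\beta^+=1$ or $L/\rho^+\le\eta\beta^+$. Since $\Pi$ is nonexpansive and fixes $q^+$, (13) and (16) give
$$\|E^+\|\le(1-\beta^+)\|E\|+2\eta\beta^+.$$
Let $\rho_*=\rho(z(0))$. During the first $k$ frames, $\beta\ge(\rho_*+Lk)^{-1/2}$. Hence
$$\|E(k)\|\le2\eta+L\exp\big(-k/\sqrt{\rho_*+Lk}\big).$$
When $\|q\|<1$, we have $\beta=1$, and (13) gives $\|E\|\le\eta\|q\|$ directly. Thus $\|E\|\le3\eta\|q\|$ for all $k\ge L\rho_*$.

*2) Step 2: The scale decreases at a constant rate.* For large $\rho_0$, (12) gives $\|q+J_cq/\rho\|\le(1-1/(4\rho))\|q\|$. Choose $\eta$ with $3\eta\|e_1e_1^TP\|\le1/8$. For $k\ge L\rho_*$, (15) yields
$$\|D_\rho^{-1}z^+\|\le\Big(1-\frac1{8\rho}\Big)\|q\|. \tag{17}$$
Since $\|D_{\rho/(\rho-c)}\|\le1+Lc/\rho$, a small fixed $c$ gives
$$\rho^+\le\max(\rho_0,\rho-c).$$
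The scale therefore reaches $\rho_0$ within $L\rho_*$ frames and stays there. From then on, $z$ and $g$ decay geometrically by (17) and (14). If $\rho_*=\rho_0$, this decay holds from the first frame.

Every command is bounded by a constant times the size of the block states and their registers $g$. The stable part of the plant is driven by the saturated commands. This proves global asymptotic and local exponential stability.

*3) Step 3: Comparison with the minimum time.* Let $\rho_*$ now be the largest initial scale over all blocks, or $1$ if there are none. The inputs are bounded and decay exponentially after time $L\rho_*$. Variation of constants for the stable part shows that $|x(t)|\le1$ whenever
$$t\ge L\big(\rho_*+\log(2+|x_0|)\big). \tag{18}$$

Suppose that any input with values in $[-1,1]^m$ reaches the unit ball at time $T$. Then
$$x_0=e^{-FT}x(T)-\int_0^Te^{-Ft}Gu\,dt.$$
This gives $\log(2+|x_0|)\le L(1+T)$. The $j$th coordinate of a block, composed with $e^{-Ft}$, has norm at most $L(1+t)^{j-1}$. Therefore $|z_j(0)|\le L(1+T)^j$, and $\rho_*\le L(1+T)$. Substitution into (18) proves Theorem 4. ∎

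## IV. Formation Results

Consider followers $\dot x_i=Fx_i+Gu_i$ and a leader $\dot x_r=Fx_r$. Let Assumption 1 hold, and let $(C,F)$ be detectable. For offsets $\Delta_i\in\ker F$, put $\tilde x_i=x_i-x_r-\Delta_i$. Follower $i$ measures only the averaged relative output
$$y_i=\sum_jh_{ij}C\tilde x_j.$$
Here $H=[h_{ij}]$ is the graph Laplacian plus the leader weights, as in [1], with rows scaled to have unit diagonal. The graph is fixed and directed, and every follower is reachable from the leader. Thus $I-H$ is nonnegative with spectral radius less than one. The followers share a clock but have no communication channel.

**Corollary 1.** (a) There are linear periodic filters, depending on the graph, that robustly stabilize the formation errors with one saturation or one shunting neuron per actuator.

(b) Suppose that $F$ has no nonzero imaginary eigenvalue, and that $u_i=a_i\sigma(r_i)$ with unknown constants $a_i\in(0,\mu]$. Then one linear periodic filter, used by all followers, globally stabilizes the errors for every number of followers and every such graph.

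*Proof.* (a) We check condition (ii) of Theorem 2. If $C(sI-F)^{-1}G=0$, then $F$ is Hurwitz and the condition holds. Otherwise, $\mathcal R_{S^c}\subseteq\mathcal N_S$ forces $h_{ij}=0$ for $i\in S$ and $j\notin S$. The principal submatrix $H_{SS}$ is invertible. Hence $\mathcal N_S/\mathcal R_{S^c}$ consists of the unobservable parts of the agents in $S$ and the uncontrollable parts of the others. Both are Hurwitz, so Theorems 2 and 3 apply.

(b) Choose critical coordinates in which $e^F$ is lower triangular with unit diagonal. In a common idle slot, follower $i$ reads these coordinates of $\sum_jh_{ij}\tilde x_j$. It pushes each of its own coordinates by $-\epsilon a_i$ times the saturated reading, with $\epsilon\le1/\mu$ small. The commands depend only on $(F,G,C)$ and $\mu$.

Collect one coordinate of all the errors in $z\in\mathbb R^N$. Up to terms bounded linearly by earlier coordinates, its update is
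$$\mathcal T(z)_i=z_i-\epsilon a_i\sigma\big((Hz)_i\big).$$
This map is odd and order preserving. Let $v=H^{-1}\mathbf1\ge\mathbf1$ and $s=\max_i|z_i|/v_i$. Since $\mathcal T(sv)_i=sv_i-\epsilon a_i\sigma(s)$, these weighted norms satisfy
$$s_b^+\le s_b-c\sigma(s_b)+L\sum_{l<b}s_l,\qquad c=\min_i\epsilon a_i/v_i.$$
Applying (3) successively gives convergence. The local comparison matrix is triangular with diagonal $1-c$, which gives exponential stability. The stable parts follow because their inputs are bounded by $L\sum_bs_b$. ∎

For example, part (b) covers integrator chains of any order with relative position measurements only.

## V. Conclusion

For linear plants, linear periodic feedback with one saturating element per actuator achieves global stabilization whenever bounded control can. State feedback needs no memory, the output feedback result extends to decentralized stations, and the element may be a shunting neuron. With one station and exact saturation, the optimal order of settling time is also attained.

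These are existence results, and no simulations are reported. The constants are not optimized, the pulses may be very short, and the tolerated disturbance may be small. Theorem 4 is not claimed for shunting neurons or under disturbances. A robust version of that theorem, unsynchronized stations, and nonholonomic robots such as those of [1] remain for future work.
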